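\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\UI}{\mathrm{UI}}

\title{Maximal Search Leakage and Unique Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximal guesswork leakage measures how much an observation shortens a brute-force attack. We study the same question for general search. An adversary asks adaptive questions about a randomized function of $X$, receives arbitrary feedback, and stops when a solution is confirmed. Its running time is the number of questions. \emph{Maximal search leakage} is the logarithm of the largest factor, over all such tasks, by which an adversary observing $Y$ is faster than the best adversary observing $Z$. For all finite alphabets and every power mean of order $\rho\geq0$ of the running time, we give an exact finite-dimensional formula for this leakage. Comparing it with a threshold is NP-hard. For $n$ i.i.d.\ observations, however, it equals $n\UI_\rho+O(\log n)$, where $\UI_\rho$ is an explicit single-letter quantity and is also the exact leakage to oblivious adversaries. For constant $Z$ and $\rho>0$, $\UI_\rho$ is an Arimoto capacity. In particular, the cutoff rate is the largest exponential rate at which memoryless side information can reduce expected search time. For $\rho=0$ it is the unique information of Bertschinger, Rauh, Olbrich, Jost and Ay. We also prove that unique information is the sharp threshold for the exponential slow-down that lets $Z^n$ asymptotically match the success probability of $Y^n$ in every search task.
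\end{abstract}

\section{Introduction}
A side channel rarely hands a secret to an attacker. More often it makes an expensive attack cheaper, and one would like to know by how much. Operational leakage measures address such questions by comparing an adversary's performance with and without an observation. Min-entropy leakage~\cite{Smith}, maximal leakage~\cite{IWK} and maximal $\alpha$-leakage~\cite{Liao} do this for a single guess. Kurri, Managoli and Prabhakaran~\cite{KMP} do it for guesswork~\cite{Massey,Arikan}, the expected length of an optimal brute-force attack. They evaluate the resulting maximal guesswork leakage for the binary erasure source, and show that its version for oblivious guessers is proportional to an Arimoto capacity. Their pointwise measure is studied further in~\cite{Saeidian}.

One motivation given in~\cite{KMP} is Arikan's reading of the guesswork ratio as a reduction in complexity. Guessing is a very special computation, though. It has one solution, and a wrong guess eliminates only itself. Other attacks exploit structure, as in the recovery of RSA keys from noisy bits~\cite{PPS} or in exponential-time algorithms with noisy predictions~\cite{BDS}. The definition of guesswork leakage does not cover them. Maximal cost leakage~\cite[Sec.~VI-E]{IWK} does, but it is infinite for a single noiseless bit, although trying both values of that bit in parallel costs only a factor of two.

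Here we determine the largest speed-up over all search tasks, with time measured by the number of questions. We also give the slower adversary an observation $Z$ of its own. The problem then becomes a quantitative form of Blackwell's comparison of experiments~\cite{Blackwell}: how much extra time makes $Z$ as useful as $Y$?

The answer involves the unique information $\UI(X;Y\setminus Z)$ of Bertschinger \emph{et al.}~\cite{BROJA}, a standard measure in partial information decomposition. Blackwell's theorem explains when it vanishes but not what a positive value means, as noted in~\cite{BROJA,VGS}. It is known to upper bound the one-way secret key rate~\cite{BOJR} and to control differences of bounded risks~\cite{VGS}. The associated synergy has been related to cooperation in broadcast channels~\cite{TS}, and that relation is exact under non-signaling assistance~\cite{YJ}. We show that unique information is exactly the exponent of the advantage that $Y$ can give over $Z$ in search.

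All alphabets are finite. We prove the following.
\begin{itemize}
\item Maximal search leakage has an exact formula for every source and every order $\rho\geq0$ (Theorem~\ref{thm:exact}). Comparing its value with a threshold is NP-hard (Proposition~\ref{prop:hard}).
\item For oblivious adversaries the leakage equals a quantity $\UI_\rho$ that extends both unique information and Arimoto capacity (Theorem~\ref{thm:oblv}). It is additive, and it vanishes exactly when $Y$ is a degraded version of $Z$ (Proposition~\ref{prop:ui}).
\item The two leakages differ by at most a doubly logarithmic term in the alphabet size. Hence $\UI_\rho$ is the leakage rate of an i.i.d.\ source. For $\rho>0$, one explicit procedure converts any attack using $Y^n$ into an attack using $Z^n$ with this exponent of slow-down (Theorem~\ref{thm:rate}).
\item For i.i.d.\ sources, a slow-down by $e^{nR}$ with $R>\UI$ lets $Z^n$ asymptotically match the success probability of $Y^n$ in every task. For $R<\UI$ there are tasks in which $Y^n$ succeeds and $Z^n$ fails, both with probability tending to one (Theorem~\ref{thm:threshold}). Guesswork can miss this advantage entirely (Corollary~\ref{cor:sep}).
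\end{itemize}

Several ingredients are classical. Running algorithms in parallel at unequal speeds goes back to Levin~\cite{Levin}, and our sampling schedule is a relative of the universal restart strategies in~\cite{LSZ,Scaman}. The heavy-tailed time scale in our lower bound is suggested by the equality case of Arikan's inequality~\cite{Arikan}. The closest analogue of our results is the bound of Barron and Cover~\cite{BC} on the value of side information in an arbitrary stock market.

\section{Preliminaries}
Throughout, $P_{XYZ}$ is a distribution on a finite set $\X\times\Y\times\Z$ with $P_X(x)>0$ for all $x$. We write $W=P_{Y|X}$ and $V=P_{Z|X}$. Logarithms are natural. For a positive random variable $T$, put
\[
\|T\|_\rho=(\E[T^\rho])^{1/\rho}\quad(\rho>0),\qquad \|T\|_0=\exp\E[\log T].
\]
This \emph{$\rho$-mean} is monotone and homogeneous in $T$, and nondecreasing in $\rho$. It can be computed in stages, first conditionally on another variable and then over that variable. In particular, independent randomization never helps to minimize it.

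\subsection{Information Measures}
For $\alpha\in(0,1)$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$. The Arimoto capacity of order $\alpha$ satisfies~\cite{Csiszar}
\begin{equation}\label{eq:radius}
C_\alpha(W)=\min_r\max_xD_\alpha\big(W(\cdot|x)\,\|\,r\big).
\end{equation}
The value $C_{1/2}(W)$ is the cutoff rate of $W$.

\begin{definition}[Unique information~\cite{BROJA}]
The unique information of $Y$ about $X$ with respect to $Z$ is
\[
\UI(X;Y\setminus Z)=\min\{I_Q(X;Y|Z):\ Q_{XY}=P_{XY},\ Q_{XZ}=P_{XZ}\}.
\]
\end{definition}

A \emph{kernel} will always mean a conditional distribution $r(y|z)$ from $\Z$ to $\Y$. We call $Y$ a \emph{degraded version} of $Z$ if some kernel $r$ satisfies $W(y|x)=\sum_zV(z|x)r(y|z)$ for all $x,y$.

We use the variational formulas
\begin{equation}\label{eq:gibbs}
\log\E_P[e^g]=\max_{Q\ll P}\{\E_Q[g]-D(Q\|P)\},\qquad
D(Q\|P)=\sup_g\{\E_Q[g]-\log\E_P[e^g]\}.
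\end{equation}
We also use the minimax theorem~\cite{Sion} in the following form. If $v$ ranges over a compact convex set, $w$ ranges over a convex set, and $\phi(v,w)$ is separately continuous, convex in $v$ and concave in $w$, then $\min_v\sup_w\phi=\sup_w\min_v\phi$.

\subsection{Maximal Guesswork Leakage}
Let $\gamma(U)$ be the least expected number of questions ``Is $U=u$?'' needed to obtain the answer ``Yes''. Let $\gamma(U|Y)$ be the same quantity for a guesser who observes $Y$.

\begin{definition}[Maximal guesswork leakage~\cite{KMP}]
With $U$ ranging over finite random variables,
\[
\Lk^G(X\to Y)=\sup_{U:\,U-X-Y}\log\frac{\gamma(U)}{\gamma(U|Y)}.
\]
\end{definition}

If $X$ is a uniform bit and $Y$ erases it with probability $p<1$, then $\Lk^G=\log\frac2{1+p}$~\cite[Thm.~3]{KMP}.

An oblivious guesser makes i.i.d.\ guesses. If each succeeds with probability $s$, their number $G$ is geometric, and the cost used in~\cite{Salamatian,KMP} is $\E\binom{G+\rho-1}{\rho}=s^{-\rho}$. The corresponding leakage is $\rho\,C_{1/(1+\rho)}(W)$~\cite[App.~C]{KMP}.

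\section{Maximal Search Leakage}
We keep the rule that the adversary stops at the first ``Yes'', and remove the restrictions on questions and answers.

\begin{definition}[Search task]
A search task consists of a finite set $\mathcal U$ of instances, a finite set of questions, and an answer for every pair of an instance and a question. For each instance, at least one question has the answer ``Yes''. An algorithm $A$ chooses each question as a function of the earlier answers and stops at the first ``Yes''. Its running time $T_A(u)$ is the number of questions it asks on instance $u$, which we require to be finite.
\end{definition}

\begin{definition}[Maximal search leakage]
For $\rho\geq0$, the maximal search leakage of order $\rho$ from $X$ to $Y$ relative to $Z$ is
\begin{equation}\label{eq:def}
\Lk_\rho(X\to Y\setminus Z)=\sup\ \log\frac{\min_{\{B_z\}}\|T_{B_Z}(U)\|_\rho}{\min_{\{A_y\}}\|T_{A_Y}(U)\|_\rho}.
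\end{equation}
The supremum is over all search tasks and all random instances $U$ such that $U-X-(Y,Z)$ is a Markov chain. The minima are over families of algorithms indexed by the observation.
\end{definition}

\begin{remark}
Guessing is a search task, so $\Lk^G\leq\Lk_1$ when $Z$ is constant. Other examples are guessing subject to distortion~\cite{AM}, inverting a black-box function, and searching a tree with tests on partial solutions. The order $\rho=1$ compares expected running times, and $\rho=0$ compares their expected logarithms. The leakage depends on $P_{XYZ}$ only through $P_{XY}$ and $P_{XZ}$.
\end{remark}

A \emph{table} is a function $a:\X\times\Y\to(0,\infty)$. For a table $a$ and a kernel $q$, define the random variable
\[
m_{a,q}=\min_{y\in\Y}\frac{a(X,y)}{q(y|Z)},
\]
with $a/0=\infty$. It is the time at which the first of several jobs ends, if job $y$ has length $a(X,y)$ and receives a share $q(y|Z)$ of the processor.

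\begin{theorem}[Maximal search leakage]\label{thm:exact}
For every $P_{XYZ}$ on finite alphabets and every $\rho\geq0$,
\begin{equation}\label{eq:exact}
\Lk_\rho(X\to Y\setminus Z)=\sup_a\min_q\ \log\frac{\|m_{a,q}\|_\rho}{\|a(X,Y)\|_\rho}.
\end{equation}
(a) If $\rho>0$ and $\alpha=\frac1{1+\rho}$, then
\begin{equation}\label{eq:explicit}
e^{\rho\Lk_\rho}=\sup_c\ \sum_z\ \min_{f:\X\to\Y}\Big(\sum_y\Big(\sum_{x:f(x)=y}V(z|x)c(x,y)\Big)^{\alpha}\Big)^{1/\alpha},
\end{equation}
where $c$ ranges over tables with $\sum_{x,y}W(y|x)c(x,y)=1$. Moreover, there is a random kernel $q$, whose law depends only on $W,V,\rho$, such that for all $x$ and all $t:\Y\to(0,\infty)$,
\begin{equation}\label{eq:univ}
\sum_zV(z|x)\,\E\Big[\min_y\Big(\frac{t(y)}{q(y|z)}\Big)^\rho\Big]\leq e^{\rho\Lk_\rho}\sum_yW(y|x)\,t(y)^\rho.
\end{equation}
(b) If $\rho=0$, then
\begin{equation}\label{eq:zero}
\Lk_0=\min_FH\big(F(X,Z)\,\big|\,Z,F\big),
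\end{equation}
where $F:\X\times\Z\to\Y$ ranges over random functions, independent of $(X,Z)$, with $(X,F(X,Z))\sim P_{XY}$.
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:univ} plays the role of the garbling in Blackwell's theorem. An adversary observing $z$ draws $q$ once and runs all the algorithms $A_y$ at the fixed speeds $q(y|z)$. This gives the optimal worst-case guarantee on every instance of every task. For constant $Z$, the right side of~\eqref{eq:zero} is $I(X;Y)$ plus the excess functional information of Li and El Gamal~\cite{LE}.
\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:exact}]
Time-sharing gives the upper bound in~\eqref{eq:exact}. For the lower bound we must show that changing the shares over time does not help. We build a task with one chain of pointers for each $y$, of length about $S\,a(X,y)$, where $S$ is a hidden scale with a power-law tail. At each time $t$ in a long range, the probability that an algorithm is still running is at least the value attained by the best fixed shares, up to a negligible error. Appendix~\ref{app:exact} contains the full proof.
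\end{proof}

\begin{corollary}[Binary erasure source]
If $X$ is a uniform bit, $Y$ erases it with probability $p<1$, and $Z$ is constant, then $\Lk_1=\Lk^G=\log\frac2{1+p}$.
\end{corollary}
\begin{proof}
With probability $\frac{2p}{1+p}$, let $q$ be the point mass on the erasure symbol $\mathrm e$. Otherwise let it be uniform on $\{0,1\}$. Given $X=x$, the expectation of $m_{a,q}$ is at most $\frac2{1+p}\big(p\,a(x,\mathrm e)+(1-p)a(x,x)\big)$. So $\Lk_1\leq\log\frac2{1+p}$, and \cite[Thm.~3]{KMP} gives equality.
\end{proof}

For this source, no search task gains more than guessing does. For general sources, an efficient exact evaluation is unlikely.

\begin{proposition}\label{prop:hard}
Fix $\rho\geq0$ and let $Z$ be constant. Given a rational $P_{XY}$ and an integer $k$, it is NP-hard to decide whether $\Lk_\rho\leq\log k$.
\end{proposition}

The proof is a reduction from graph coloring; see Appendix~\ref{app:hard}.

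\section{Oblivious Maximal Search Leakage}
An oblivious adversary asks i.i.d.\ questions from a distribution $\pi$. Let $s_\pi(u)$ be the probability that one such question is answered ``Yes'' on instance $u$. We charge the adversary $\|1/s_\pi(U)\|_\rho$. For $\rho>0$ this is the $\rho$-th root of the cost in~\cite{Salamatian,KMP}.

\begin{definition}[Oblivious maximal search leakage]
With the same supremum as in~\eqref{eq:def},
\[
\Lk^{\mathrm{oblv}}_\rho(X\to Y\setminus Z)=\sup\ \log\frac{\inf_{\{\pi_z\}}\|1/s_{\pi_Z}(U)\|_\rho}{\inf_{\{\pi_y\}}\|1/s_{\pi_Y}(U)\|_\rho}.
\]
\end{definition}

\begin{definition}[Unique information of order $\rho$]
Let $\UI_0=\UI$. For $\rho>0$, let
\begin{equation}\label{eq:ui}
\UI_\rho(X;Y\setminus Z)=\max_{Q_{XZ}\ll P_{XZ}}\ \min_{Q_{Y|XZ}}\Big\{I_Q(X;Y|Z)+\frac{D(Q_{XY}\|P_{XY})-D(Q_{XZ}\|P_{XZ})}{\rho}\Big\}.
\end{equation}
\end{definition}

The extrema are attained, since one may restrict $Q_{Y|XZ}(\cdot|x,z)$ to the support of $W(\cdot|x)$, where the objective is continuous. A different relaxation of $\UI$ appears in~\cite[Eq.~(26)]{VGS}. It fixes $Q_{XZ}=P_{XZ}$ and reverses the first divergence.

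\begin{theorem}[Oblivious maximal search leakage]\label{thm:oblv}
For every $P_{XYZ}$ on finite alphabets and every $\rho\geq0$,
\[
\Lk^{\mathrm{oblv}}_\rho(X\to Y\setminus Z)=\UI_\rho(X;Y\setminus Z).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Success probabilities are linear in $\pi$, so the minimum in $m_{a,q}$ is replaced by the harmonic mean
\[
h_{a,r}=\Big(\sum_y\frac{r(y|Z)}{a(X,y)}\Big)^{-1}.
\]
Two applications of the minimax theorem turn the resulting analogue of~\eqref{eq:exact} into~\eqref{eq:ui}. See Appendix~\ref{app:oblv}.
\end{proof}

\begin{remark}
The argument also applies if $\pi$ is a portfolio and $s_\pi(U)$ is its return. Thus $\UI$ is the supremum, over finite markets with positive returns determined by such a $U$, of the log-optimal growth rate with $Y$ minus that with $Z$. For constant $Z$ this recovers the bound $I(X;Y)$ of~\cite{BC} and its tightness~\cite{Kelly}.
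\end{remark}

\begin{proposition}\label{prop:ui}
The following hold.
\begin{enumerate}
\item[(a)] For $\rho>0$, $e^{\rho\UI_\rho}$ is the least $C$ for which some kernel $r$ satisfies
\begin{equation}\label{eq:kernel}
\sum_zV(z|x)\Big(\sum_y\frac{r(y|z)}{t(y)}\Big)^{-\rho}\leq C\sum_yW(y|x)\,t(y)^\rho
\end{equation}
for all $x$ and all $t:\Y\to(0,\infty)$. We write $r^*$ for an optimal kernel.
\item[(b)] For $\rho\geq0$, $\UI_\rho$ is additive over independent triples. For $\rho>0$, a product of optimal kernels is optimal.
\item[(c)] For $\rho\geq0$, $\UI_\rho\geq0$, with equality if and only if $Y$ is a degraded version of $Z$.
\item[(d)] If $Z$ is constant, then $\UI_0=I(X;Y)$ and $\UI_\rho=C_{1/(1+\rho)}(W)$ for $\rho>0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ui}.

\section{Search Leakage of Memoryless Sources}
The two leakages are linked by the following procedure. Given algorithms $\{A_y\}$ and a distribution $r$ on $\Y$, the \emph{harmonic schedule} runs in rounds $s=1,2,\dots$. In round $s$ it draws a fresh sample $\hat Y_s\sim r$. Then, for each divisor $k$ of $s$ such that $\hat Y_k\notin\{\hat Y_1,\dots,\hat Y_{k-1}\}$, it asks the next question of $A_{\hat Y_k}$. So the $k$-th sample runs at speed $1/k$, and repeated samples are dropped.

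Let $\kappa_\rho=\|1+\xi\|_\rho$, where $\xi$ is exponential with mean one. For $\rho\leq1$ we have $\kappa_\rho\leq2$.

\begin{theorem}[Search leakage rate]\label{thm:rate}
Let $\rho\geq0$ and $d=\min\{|\X|,|\Y|\}$, and let $(X^n,Y^n,Z^n)$ be i.i.d.\ according to $P_{XYZ}$. For every $n\geq1$,
\begin{equation}\label{eq:rate}
n\UI_\rho\ \leq\ \Lk_\rho(X^n\to Y^n\setminus Z^n)\ \leq\ n\UI_\rho+\log\big(\kappa_\rho(1+n\log d)\big).
\end{equation}
If $\rho>0$, there is also a bound for individual instances. Fix a task, algorithms $\{A_{y^n}\}$, an instance $u$ and a sequence $x^n$. Let $Y^n\sim W^n(\cdot|x^n)$ and $Z^n\sim V^n(\cdot|x^n)$. The running time $T$ of the harmonic schedule with distribution $\prod_ir^*(\cdot|Z_i)$ satisfies
\begin{equation}\label{eq:instance}
\|T\|_\rho\leq\kappa_\rho(1+n\log|\Y|)\,e^{n\UI_\rho}\,\|T_{A_{Y^n}}(u)\|_\rho.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
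The lower bound follows from $m_{a,q}\geq h_{a,q}$ and additivity. For the upper bounds, we show that the number of rounds is stochastically at most $1+\xi$ times the harmonic mean of the running times under $r$. See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
Take $Z$ constant and $\rho=1$. By~\eqref{eq:instance}, $n$ uses of $W$ reduce expected search time by a factor of at most $2(1+n\log|\Y|)e^{nC_{1/2}(W)}$, and by~\eqref{eq:rate} this exponent is attained. For bits that are independently correct with probability $\frac12+\varepsilon$, a model used in~\cite{BDS}, the exponent is $\varepsilon^2+O(\varepsilon^4)$. Maximal cost leakage gives only the bound $-\log(1-2\varepsilon)$.

The schedule just starts, suspends and resumes copies of the given attack, and it draws at most one sample per step. So~\eqref{eq:instance} also bounds the number of simulated steps for a program that outputs a correct solution whatever hint it is given. The lower bounds concern the number of questions only.
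\end{remark}

\begin{remark}
For $n=1$, the last term of~\eqref{eq:rate} is optimal up to a constant depending on $\rho$. Let $Z$ be constant, $X$ uniform on $\mathbb Z_d$ with $d\geq2$, and $Y=X+N$, where $N$ is independent of $X$ and $\Pr(N=k)\propto k^{-(1+\rho)}$ for $1\leq k\leq d$. Then $\UI_\rho=\log d-\log\|N\|_\rho-\log\sum_{k\leq d}1/k$. Guessing $X$ takes $N$ questions with $Y$. Without $Y$, the $\rho$-mean is at least $(d!)^{1/d}\geq d/e$. Hence $\Lk_\rho\geq\UI_\rho+\log\log d-1$.
\end{remark}

We next compare success probabilities. For a task and an instance $U$, let $p_{Y^n}(t)$ be the largest probability with which an adversary observing $Y^n$ can stop within $t$ questions. Define $p_{Z^n}(t)$ in the same way. For $R\geq0$, let
\[
\delta_n(R)=\sup\big\{p_{Y^n}(t)-p_{Z^n}(e^{nR}t)\big\},
\]
where the supremum is over all tasks, all $U$ with $U-X^n-(Y^n,Z^n)$, and all $t\geq1$.

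\begin{theorem}[Unique information as a threshold]\label{thm:threshold}
For an i.i.d.\ source on finite alphabets,
\[
\lim_{n\to\infty}\delta_n(R)=\begin{cases}0,&R>\UI(X;Y\setminus Z),\\ 1,&0\leq R<\UI(X;Y\setminus Z).\end{cases}
\]
Both limits are approached exponentially fast. The second holds even if we require $U=X^n$, $t=1$, and answers ``Yes'' or ``No''.
\end{theorem}

\begin{proof}[Proof sketch]
Above the threshold we run the harmonic schedule with the kernel $Q_{Y|Z}$ of an optimal distribution $Q$. Below it, the task is to name a sequence that is jointly typical with $X^n$ under $P_{XY}$. See Appendix~\ref{app:threshold}.
\end{proof}

This agrees with the informal description in~\cite[Sec.~III-F]{VGS} of $\UI$ as the number of bits that the holder of $Z$ must borrow from $X$ to imitate $Y$.

\begin{corollary}[Guesswork does not determine search leakage]\label{cor:sep}
Let $X$ be a uniform bit. Let $W$ be binary symmetric with crossover probability $p$, and let $V$ erase with probability $\epsilon$, where $0<2p<\epsilon\leq4p(1-p)$. Then
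\[
\gamma(U|Z^n)\leq2\,\gamma(U|Y^n)
\]
for every $n$ and every finite $U$ with $U-X^n-(Y^n,Z^n)$. Nevertheless, $\Lk_\rho(X^n\to Y^n\setminus Z^n)$ grows linearly in $n$ for every $\rho\geq0$. For $\rho=0$ the rate is $\epsilon(\log2-h_2(p/\epsilon))$, where $h_2$ is the binary entropy.
\end{corollary}

The proof is in Appendix~\ref{app:sep}.

\begin{thebibliography}{99}
\bibitem{Smith} G.~Smith, ``On the foundations of quantitative information flow,'' in \emph{Proc. FoSSaCS}, 2009, pp.~288--302.
\bibitem{IWK} I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
\bibitem{Liao} J.~Liao, O.~Kosut, L.~Sankar, and F.~P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019.
\bibitem{KMP} G.~R. Kurri, M.~A. Managoli, and V.~M. Prabhakaran, ``Maximal guesswork leakage,'' arXiv:2405.02585, 2024.
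\bibitem{Massey} J.~L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994, p.~204.
\bibitem{Arikan} E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{Saeidian} S.~Saeidian, L.~Grosse, P.~Sadeghi, M.~Skoglund, and T.~J. Oechtering, ``Information density bounds for privacy,'' arXiv:2407.01167, 2024.
\bibitem{PPS} K.~G. Paterson, A.~Polychroniadou, and D.~L. Sibborn, ``A coding-theoretic approach to recovering noisy RSA keys,'' in \emph{Proc. ASIACRYPT}, 2012.
\bibitem{BDS} T.~Belova, Y.~Dementiev, and D.~Sagunov, ``Learning augmented exact exponential algorithms,'' arXiv:2606.18807, 2026.
\bibitem{Blackwell} D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, no.~2, 1953.
\bibitem{BROJA} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, 2014.
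\bibitem{VGS} P.~Venkatesh, K.~Gurushankar, and G.~Schamberg, ``Capturing and interpreting unique information,'' arXiv:2302.11873, 2023.
\bibitem{BOJR} P.~K. Banerjee, E.~Olbrich, J.~Jost, and J.~Rauh, ``Unique informations and deficiencies,'' in \emph{Proc. Allerton Conf.}, 2018; arXiv:1807.05103.
\bibitem{TS} C.~Tian and S.~Shamai, ``Broadcast channel cooperative gain: An operational interpretation of partial information decomposition,'' \emph{Entropy}, vol.~27, 2025.
\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``The capacity region of the broadcast channel with non-signaling assistance,'' arXiv:2607.27434, 2026.
\bibitem{Levin} L.~A. Levin, ``Universal sequential search problems,'' \emph{Probl. Inf. Transm.}, vol.~9, no.~3, 1973.
\bibitem{LSZ} M.~Luby, A.~Sinclair, and D.~Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inf. Process. Lett.}, vol.~47, no.~4, 1993.
\bibitem{Scaman} K.~Scaman, ``Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities,'' arXiv:2304.11017, 2023.
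\bibitem{BC} A.~R. Barron and T.~M. Cover, ``A bound on the financial value of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.
\bibitem{Csiszar} I.~Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, 1995.
\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.
\bibitem{Salamatian} S.~Salamatian, W.~Huleihel, A.~Beirami, A.~Cohen, and M.~M\'edard, ``Why botnets work: Distributed brute-force attacks need no synchronization,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~14, no.~9, 2019.
\bibitem{AM} E.~Arikan and N.~Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, 1998.
\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
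\bibitem{Kelly} J.~L. Kelly, ``A new interpretation of information rate,'' \emph{Bell Syst. Tech. J.}, vol.~35, no.~4, 1956.
\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, no.~3, 1976.
\bibitem{MTV} A.~Makkeh, D.~O. Theis, and R.~Vicente, ``BROJA-2PID: A robust estimator for bivariate partial information decomposition,'' \emph{Entropy}, vol.~20, no.~4, 2018.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
\bibitem{MP} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, 2018.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Upper Bound}
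Fix a task, an instance $U$ and algorithms $\{A_y\}$. Given a kernel $q$ and an observation $z$, define $B_z$ as follows. For each $y$ with $q(y|z)>0$, assign the time stamp $k/q(y|z)$ to the $k$-th question of $A_y$. Ask the questions in the order of their stamps, passing to each $A_y$ only its own answers. At most $\sum_y\lfloor s\,q(y|z)\rfloor\leq s$ questions have a stamp at most $s$. Hence
\[
T_{B_z}(u)\leq\min_y\frac{T_{A_y}(u)}{q(y|z)}.
\]
Let $a(x,y)$ be the $\rho$-mean of $T_{A_y}(U)$ given $X=x$. By the Markov condition, $\|T_{A_Y}(U)\|_\rho=\|a(X,Y)\|_\rho$. By the same condition, the $\rho$-mean of $T_{B_z}(U)$ given $(X,Z)=(x,z)$ is at most $a(x,y)/q(y|z)$ for every $y$. Thus $\|T_{B_Z}(U)\|_\rho\leq\|m_{a,q}\|_\rho$. Minimizing over $q$ proves the upper bound in~\eqref{eq:exact}. The minimum is attained because $1/m_{a,q}$ is positive and continuous in $q$.

\subsection{Lower Bound}
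Fix a table $a$. The ratio in~\eqref{eq:exact} is invariant under scaling, so assume $a\geq1$. Put $b=|\Y|\max a$ and $\Phi=\min_q\|m_{a,q}\|_\rho$. For every kernel $q$ we have $1\leq m_{a,q}\leq b$.

\emph{The task.} Let $L>b$. Let $S\in[1,L]$ be independent of $(X,Y,Z)$, with tail $\psi(s)=\Pr(S>s)$ given for $1\leq s<L$ by
\[
\psi(s)=s^{-\rho}\quad(\rho>0),\qquad \psi(s)=1-\frac{\log s}{\log L}\quad(\rho=0).
\]
Choose integers $M>L\max a$ and $K\geq L^{2+\rho}$. For each $y$, define the length $N_y=\lceil S\,a(X,y)\rceil\leq M$. Define labels $\ell_{y,1}=1$ and $\ell_{y,2},\dots,\ell_{y,M}$, the latter uniform on $\{1,\dots,K\}$ and independent of each other and of everything else. The instance $U$ consists of all lengths and labels. It takes finitely many values and satisfies $U-X-(Y,Z)$.

A question is a triple $(y,k,\ell)$ with $1\leq k\leq M$ and $1\leq\ell\leq K$. If $\ell\neq\ell_{y,k}$, the answer is ``No''. If $\ell=\ell_{y,k}$, the answer is ``Yes'' when $k\geq N_y$, and is the label $\ell_{y,k+1}$ otherwise.

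An adversary observing $Y$ can follow chain $Y$ from its first label. The number of questions it asks is
\begin{equation}\label{eq:NY}
N_Y\leq(S+1)\,a(X,Y).
\end{equation}

\emph{A tail bound.} Let $T=T_{B_Z}(U)$ for arbitrary algorithms $\{B_z\}$. We claim that
\begin{equation}\label{eq:tail}
\Pr(T>t)\geq\inf_q\E\big[\psi(t/m_{a,q})\big]-\frac tK,\qquad 1\leq t<L.
\end{equation}
Say that position $(y,k)$ is \emph{revealed} if $k=1$ or if the question $(y,k-1,\ell_{y,k-1})$ has already been answered with a label. Call a question \emph{premature} if its position is not revealed. Consider the modified run in which every premature question is answered ``No''.

The event that the modified run has a given history depends only on $Z$, the lengths, and the labels revealed in that history. Given the history, every other label is therefore uniform. So each question of the modified run is premature with a correct label with probability at most $1/K$. The real and modified runs agree until this happens. They therefore agree on the first $\lfloor t\rfloor$ questions and answers except with probability at most $t/K$.

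Now condition on all labels. For each $z$, consider the modified run of $B_z$ with all lengths replaced by $M$. Let $\tau_y(z)$ be the number of distinct questions on chain $y$, among its first $\lfloor t\rfloor$ questions, that are not premature and have the correct label. These questions have positions $1,\dots,\tau_y(z)$. Since $\sum_y\tau_y(z)\leq t<M$, none is answered ``Yes''. If the true lengths satisfy $N_y>\tau_y(Z)$ for all $y$, then the modified run with the true lengths receives the same first $\lfloor t\rfloor$ answers, and so it has not stopped by time $t$.

Choose a kernel $q$ with $t\,q(y|z)\geq\tau_y(z)$ for all $y,z$. If $S>t/m_{a,q}$, then for every $y$,
\[
N_y\geq S\,a(X,y)>t\,q(y|Z)\geq\tau_y(Z).
\]
The kernel $q$ depends only on the labels, which are independent of $(X,Z,S)$. So the event $S>t/m_{a,q}$ has conditional probability $\E[\psi(t/m_{a,q})]$, with the expectation taken over $(X,Z)$. Averaging over the labels proves~\eqref{eq:tail}.

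\emph{The case $\rho>0$.} For $b\leq t<L$ we have $1\leq t/m_{a,q}<L$, so~\eqref{eq:tail} gives $\Pr(T>t)\geq\Phi^\rho t^{-\rho}-t/K$. Hence
\[
\E[T^\rho]\geq\int_b^L\rho t^{\rho-1}\Pr(T>t)\,dt\geq\rho\,\Phi^\rho\log\frac Lb-\frac1L.
\]
On the other hand, as $L\to\infty$,
\[
\E[(S+1)^\rho]=2^\rho+\int_1^L\rho(s+1)^{\rho-1}s^{-\rho}\,ds=\rho\log L+O(1).
\]
By~\eqref{eq:NY} and independence, $\E[N_Y^\rho]\leq(\rho\log L+O(1))\|a(X,Y)\|_\rho^\rho$. Letting $L\to\infty$ gives $\Lk_\rho\geq\log(\Phi/\|a(X,Y)\|_\rho)$.

\emph{The case $\rho=0$.} We always have $\psi(t/m_{a,q})\geq\psi(t)$. For $b\leq t<L$ we have $\psi(t/m_{a,q})=\psi(t)+\log m_{a,q}/\log L$. Hence
\[
\E[\log T]\geq\int_1^L\Pr(T>t)\frac{dt}t\geq\E[\log S]+\frac{\log(L/b)}{\log L}\log\Phi-\frac1L.
\]
By~\eqref{eq:NY}, $\E[\log N_Y]\leq\E[\log S]+\E[\log a(X,Y)]+\E[1/S]$, and $\E[1/S]\leq1/\log L$. Subtracting and letting $L\to\infty$ gives $\Lk_0\geq\log(\Phi/\|a(X,Y)\|_0)$.

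Since $a$ was arbitrary, \eqref{eq:exact} follows.

\subsection{Parts (a) and (b)}
Let $\rho>0$ and substitute $c(x,y)=P_X(x)a(x,y)^\rho$. Then $\|a(X,Y)\|_\rho^\rho=\sum_{x,y}W(y|x)c(x,y)$, and $\|m_{a,q}\|_\rho^\rho$ equals
\[
\Psi(q,c):=\sum_{x,z}V(z|x)\min_y\frac{c(x,y)}{q(y|z)^\rho}
=\sum_z\min_{f:\X\to\Y}\sum_yq(y|z)^{-\rho}\sum_{x:f(x)=y}V(z|x)c(x,y),
\]
with $\infty\cdot0=0$. For $\beta_y\geq0$, H\"older's inequality shows that the minimum of $\sum_y\beta_yq_y^{-\rho}$ over distributions $q$ is $(\sum_y\beta_y^\alpha)^{1/\alpha}$, attained at $q_y\propto\beta_y^\alpha$. Applying this for each $z$ gives~\eqref{eq:explicit}.

Next, let $\mu$ range over the probability measures on the set of kernels. These form a convex set that is compact in the weak topology. The function
\[
\phi(\mu,c)=\int\Psi(q,c)\,d\mu(q)-e^{\rho\Lk_\rho}\sum_{x,y}W(y|x)c(x,y)
\]
is separately continuous, affine in $\mu$ and concave in $c$. By~\eqref{eq:exact}, $\sup_c\min_\mu\phi\leq0$. The minimax theorem gives one $\mu$ with $\phi(\mu,c)\leq0$ for all tables $c$. Set $c(x,\cdot)=t^\rho$, and let the other rows of $c$ be constant and tend to zero. This gives~\eqref{eq:univ}.

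Finally, let $\rho=0$ and $\lambda=\log a$. Write the minimum over $y$ as a minimum over functions $f:\X\times\Z\to\Y$, and minimize over $q$ first. This gives
\[
\Lk_0=\sup_\lambda\min_f\big\{H(f(X,Z)|Z)+\E[\lambda(X,f(X,Z))]-\E[\lambda(X,Y)]\big\}.
\]
The minimum is unchanged if we average over a random function $F$ independent of $(X,Z)$. The averaged objective is affine in both $\lambda$ and the law of $F$, so the extrema can be exchanged. The supremum over $\lambda$ is infinite unless $(X,F(X,Z))\sim P_{XY}$, in which case the terms in $\lambda$ cancel. This proves~\eqref{eq:zero}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}
We reduce from graph $3$-colorability, which is NP-complete~\cite{GJS}. Take a graph with no isolated vertices and maximum degree $\Delta$. Let $k$ be the number of vertices plus the number of edges, and let $b=2\Delta+1$.

The set $\X$ contains a point $(e,v,i)$ for each edge $e$, endpoint $v$ of $e$, and color $i\in\{1,2,3\}$. It also contains $b-2\deg v\geq1$ private points for each vertex $v$, and $b-2\geq1$ private points for each edge. Thus $|\X|=bk$. The set $\Y$ consists of the following subsets of $\X$, called blocks, each of size $b$.
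\begin{itemize}
\item For a vertex $v$ and a color $i$, take the private points of $v$ and all $(e,v,j)$ with $e\ni v$ and $j\neq i$. This block has weight $1/3$.
\item For an edge $e=vv'$ and an ordered pair of colors $i\neq j$, take the private points of $e$ together with $(e,v,i)$ and $(e,v',j)$. This block has weight $1/6$.
\end{itemize}
The weights of the blocks containing any point sum to one. Let $X$ be uniform, and let $W(y|x)$ be the weight of $y$ if $x\in y$, and zero otherwise.

A partition of $\X$ into blocks must use exactly one block for each vertex and each edge, because of the private points. The vertex blocks define a coloring. The block of an edge must then cover the two points that carry the colors of its endpoints, so these colors differ. Conversely, each proper $3$-coloring gives a partition into $k$ blocks.

Suppose a proper coloring exists. Permute its colors uniformly at random. Each block then belongs to the resulting partition with probability equal to its weight, so the block containing $x$ has law $W(\cdot|x)$. Let $q$ be uniform on the partition. For every table $a$, the $\rho$-mean of $m_{a,q}$ over $(X,q)$ is at most $k\|a(X,Y)\|_\rho$. Hence $\Lk_\rho\leq\log k$.

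Suppose no proper coloring exists. For a distribution $q$ on $\Y$, let $g_q(x)=\max_{y\ni x}q(y)$. Write $\Gamma(g)=\prod_xg(x)^{1/|\X|}$. Then
\[
\Gamma(g_q)\leq\E[g_q(X)]\leq\E\Big[\sum_{y\ni X}q(y)\Big]=\frac1k.
\]
Equality throughout would force every point to lie in exactly one block of the support of $q$, which is impossible. By compactness and uniform continuity, there is $\theta>0$ with $\max_q\Gamma(g_q+\theta)<1/k$. Let $a(x,y)=1$ for $x\in y$, and $a(x,y)=1/\theta$ otherwise. Then $a(X,Y)=1$ almost surely and $1/m_{a,q}\leq g_q(X)+\theta$. Therefore
\[
\min_q\|m_{a,q}\|_\rho\geq\min_q\|m_{a,q}\|_0\geq\frac1{\max_q\Gamma(g_q+\theta)}>k,
\]
and $\Lk_\rho>\log k$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:oblv}}\label{app:oblv}
We first give a dual expression for $\UI_\rho$. For $\rho=0$ it is a form of Lagrange duality, which has been used to compute $\UI$~\cite{MTV}.

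\begin{lemma}\label{lem:dual}
For every $\rho\geq0$,
\begin{equation}\label{eq:dual}
\UI_\rho=\sup_a\min_r\ \log\frac{\|h_{a,r}\|_\rho}{\|a(X,Y)\|_\rho}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\lambda=\log a$. For each $(x,z)$, the first formula in~\eqref{eq:gibbs} gives
\[
-\log\sum_yr(y|z)e^{-\lambda(x,y)}=\min_{\nu}\Big\{D(\nu\|r(\cdot|z))+\sum_y\nu(y)\lambda(x,y)\Big\}.
\]
Average over a distribution $Q_{XZ}$, and collect the distributions $\nu$ into $Q_{Y|XZ}$. For fixed $Q_{Y|XZ}$ the best $r$ is $Q_{Y|Z}$, so
\begin{equation}\label{eq:inner}
\min_r\E_Q[\log h_{a,r}]=\min_{Q_{Y|XZ}}\big\{I_Q(X;Y|Z)+\E_Q[\lambda(X,Y)]\big\}.
\end{equation}
For fixed $Q_{XZ}$, define
\[
J(Q_{XZ})=\sup_\lambda\Big\{\min_r\E_Q[\log h_{a,r}]-\log\|e^{\lambda(X,Y)}\|_\rho\Big\},
\]
where the $\rho$-mean is taken under $P$. After substituting~\eqref{eq:inner}, the objective is continuous, convex in $Q_{Y|XZ}$ and concave in $\lambda$. The minimax theorem gives
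\[
J(Q_{XZ})=\min_{Q_{Y|XZ}}\Big\{I_Q(X;Y|Z)+\sup_\lambda\big(\E_Q[\lambda(X,Y)]-\log\|e^{\lambda(X,Y)}\|_\rho\big)\Big\}.
\]

If $\rho=0$, the inner supremum is zero when $Q_{XY}=P_{XY}$ and infinite otherwise. The right side of~\eqref{eq:dual} is then $J(P_{XZ})=\UI$.

If $\rho>0$, the inner supremum is $D(Q_{XY}\|P_{XY})/\rho$ by~\eqref{eq:gibbs}. Also by~\eqref{eq:gibbs},
\[
\log\|h_{a,r}\|_\rho=\max_{Q_{XZ}\ll P_{XZ}}\Big\{\E_Q[\log h_{a,r}]-\frac1\rho D(Q_{XZ}\|P_{XZ})\Big\}.
\]
The expression in braces is continuous, convex in $r$ and concave in $Q_{XZ}$. Exchange $\min_r$ with this maximum, and then exchange the maximum with $\sup_a$. The right side of~\eqref{eq:dual} becomes $\max_{Q_{XZ}}\{J(Q_{XZ})-D(Q_{XZ}\|P_{XZ})/\rho\}$, which is~\eqref{eq:ui}.
\end{proof}

It remains to identify $\Lk_\rho^{\mathrm{oblv}}$ with the right side of~\eqref{eq:dual}.

\emph{Upper bound.} Fix a task, an instance $U$ and distributions $\{\pi_y\}$. Mixing each $\pi_y$ with a small multiple of the uniform distribution increases the cost by a factor arbitrarily close to one at most. So we may assume that every $s_{\pi_y}$ is positive. Let $a(x,y)$ be the $\rho$-mean of $1/s_{\pi_y}(U)$ given $X=x$. The cost with $Y$ is then $\|a(X,Y)\|_\rho$.

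On observing $z$, use $\pi_z'=\sum_yr(y|z)\pi_y$, so that $s_{\pi'_z}=\sum_yr(y|z)s_{\pi_y}$. The map $s\mapsto1/\|1/s\|_\rho$ is the power mean of order $-\rho\leq0$, and is therefore concave. Consequently, the $\rho$-mean of $1/s_{\pi'_z}(U)$ given $(X,Z)=(x,z)$ is at most $(\sum_yr(y|z)/a(x,y))^{-1}$. The optimal cost with $Z$ is thus at most $\min_r\|h_{a,r}\|_\rho$.

\emph{Lower bound.} By scaling and continuity it suffices to treat rational tables $a\geq1$. Choose an integer $N$ such that every $N/a(x,y)$ is a positive integer. Let $U=(X,\Sigma)$, where $\Sigma$ is uniform on $\mathbb Z_N$ and independent of $(X,Y,Z)$. A question is a pair $(y,k)\in\Y\times\mathbb Z_N$. Its answer is ``Yes'' if $(k-\Sigma)\bmod N<N/a(X,y)$, and ``No'' otherwise.

An adversary observing $Y$ asks $(Y,k)$ with $k$ uniform, at cost $\|a(X,Y)\|_\rho$. For any family $\{\pi_z\}$, let $r(\cdot|z)$ be the $\Y$-marginal of $\pi_z$. Averaging over $\Sigma$ gives $\E[s_{\pi_z}(x,\Sigma)]=\sum_yr(y|z)/a(x,y)$. Both $s^{-\rho}$ and $-\log s$ are convex. By Jensen's inequality, the cost with $Z$ is at least $\|h_{a,r}\|_\rho$.\hfill$\square$

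\section{Proof of Proposition~\ref{prop:ui}}\label{app:ui}
(a) If~\eqref{eq:kernel} holds, apply it with $t=a(x,\cdot)$ and average over $x$. Lemma~\ref{lem:dual} then gives $e^{\rho\UI_\rho}\leq C$. Conversely, for a table $c$ consider
\[
\phi(r,c)=\E\Big[\Big(\sum_yr(y|Z)\,c(X,y)^{-1/\rho}\Big)^{-\rho}\Big]-e^{\rho\UI_\rho}\,\E[c(X,Y)].
\]
This function is continuous and convex in $r$. It is concave in $c$, since the first integrand is a power mean of order $-1/\rho$. Lemma~\ref{lem:dual} with $c=a^\rho$ shows that $\sup_c\min_r\phi\leq0$. Hence some $r^*$ has $\phi(r^*,c)\leq0$ for all $c$. Set $c(x,\cdot)=t^\rho$ and let the other rows tend to zero. Dividing by $P_X(x)$ gives~\eqref{eq:kernel} with $C=e^{\rho\UI_\rho}$.

(b) It suffices to treat two triples. Let $\rho>0$, and let $r_i$ satisfy~\eqref{eq:kernel} for the $i$-th triple with constant $C_i$. Fix $x_1,x_2$ and a positive function $t(y_1,y_2)$. Put $t_{z_2}(y_1)=(\sum_{y_2}r_2(y_2|z_2)/t(y_1,y_2))^{-1}$. Conditionally on $(X_1,X_2)=(x_1,x_2)$,
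\[
\E\Big[\Big(\sum_{y_1,y_2}\frac{r_1(y_1|Z_1)r_2(y_2|Z_2)}{t(y_1,y_2)}\Big)^{-\rho}\Big]
\leq C_1\E\big[t_{Z_2}(Y_1)^\rho\big]\leq C_1C_2\,\E\big[t(Y_1,Y_2)^\rho\big].
\]
Here we used~\eqref{eq:kernel} first with $Z_2$ fixed and then with $Y_1$ fixed. So the product kernel has constant $C_1C_2$, which proves subadditivity. For $\rho=0$, subadditivity follows by taking the product of two optimal distributions $Q$.

For the reverse inequality, let $Q_{X^2Z^2}$ be the product of the two maximizers in~\eqref{eq:ui}, or let it be $P_{X^2Z^2}$ if $\rho=0$. Then $H_Q(X^2|Z^2)$ and $D(Q_{X^2Z^2}\|P_{X^2Z^2})$ are sums over the two coordinates. For every $Q_{Y^2|X^2Z^2}$,
\[
H_Q(X^2|Y^2,Z^2)\leq\sum_iH_Q(X_i|Y_i,Z_i),\qquad
D(Q_{X^2Y^2}\|P_{X^2Y^2})\geq\sum_iD(Q_{X_iY_i}\|P_{X_iY_i}).
\]
The two-letter objective is therefore at least the sum of the one-letter objectives at the marginals of $Q$. For $\rho=0$ these marginals are feasible whenever $Q$ is. This proves superadditivity. The case $\rho=0$ is due to~\cite{BROJA}.

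(c) For $\rho=0$, the claim is immediate from the definition and appears in~\cite{BROJA}. Let $\rho>0$. Taking $t\equiv1$ in~\eqref{eq:kernel} gives $C\geq1$. If $Y$ is degraded through $r$, Jensen's inequality $(\sum_yr(y|z)/t(y))^{-\rho}\leq\sum_yr(y|z)t(y)^\rho$ gives~\eqref{eq:kernel} with $C=1$. Conversely, if~\eqref{eq:kernel} holds with $C=1$, it is an equality at $t\equiv1$. The partial derivatives of its two sides must agree there, which gives $\sum_zV(z|x)r(y|z)=W(y|x)$.

(d) The case $\rho=0$ is immediate. Let $\rho>0$ and $\alpha=1/(1+\rho)$, so that $\rho\alpha=1-\alpha$. By H\"older's inequality,
\[
\sum_yW(y|x)^\alpha r(y)^{1-\alpha}\leq\Big(\sum_yW(y|x)t(y)^\rho\Big)^\alpha\Big(\sum_y\frac{r(y)}{t(y)}\Big)^{1-\alpha}.
\]
Equality is approached by taking $t(y)=(r(y)/W(y|x))^\alpha$ where both probabilities are positive, and letting $t(y)$ tend to zero where only $r(y)$ vanishes and to infinity where only $W(y|x)$ vanishes. So the least constant in~\eqref{eq:kernel} for given $r$ and $x$ is $\exp(\rho D_\alpha(W(\cdot|x)\|r))$. Now use part~(a) and~\eqref{eq:radius}.\hfill$\square$

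\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\begin{lemma}\label{lem:harmonic}
Let $\hat Y_1,\hat Y_2,\dots$ be i.i.d.\ from a distribution $r$ supported on at most $d$ points. Let $k_y$ be the index of the first occurrence of $y$, with $k_y=\infty$ if there is none. For $t:\Y\to(0,\infty)$, put
\[
\sigma=\sum_y\frac1{k_y},\qquad \Theta=\min_yk_y\,t(y),\qquad h=\Big(\sum_y\frac{r(y)}{t(y)}\Big)^{-1}.
\]
Then $\sigma\leq1+\log d$ and $\Pr(\Theta>s)\leq e^{1-s/h}$ for all $s>0$. In particular, $\|\Theta\|_\rho\leq\kappa_\rho h$. If $t(y)=T_{A_y}(u)$, the harmonic schedule asks at most $\sigma\Theta$ questions on instance $u$.
\end{lemma}
\begin{proof}
The finite $k_y$ are distinct positive integers, so $\sigma\leq\sum_{k\leq d}1/k\leq1+\log d$. Since $\Theta=\min_kk\,t(\hat Y_k)$, independence gives
\[
\Pr(\Theta>s)=\prod_{k\geq1}\Big(1-\Pr\big(s/t(\hat Y_1)\geq k\big)\Big)
\leq\exp\big(-\E\lfloor s/t(\hat Y_1)\rfloor\big)\leq e^{1-s/h}.
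\]
Thus $\Theta$ is stochastically dominated by $h(1+\xi)$. After $s$ rounds of the schedule, $A_y$ has asked $\lfloor s/k_y\rfloor$ questions. The schedule therefore stops in round $\Theta$, having asked at most $\sigma\Theta$ questions.
\end{proof}

We first prove~\eqref{eq:rate} for $n=1$. A maximum of nonnegative terms is at most their sum, so $m_{a,q}\geq h_{a,q}$. Comparing~\eqref{eq:exact} with~\eqref{eq:dual} gives $\Lk_\rho\geq\UI_\rho$.

For the upper bound, fix $a$ and let $r$ minimize $\|h_{a,r}\|_\rho$. We may assume that each $r(\cdot|z)$ is supported on at most $d$ points. Indeed, minimize $\sum_yr'(y)$ over $r'\geq0$ subject to the $|\X|$ equations
\[
\sum_y\frac{r'(y)}{a(x,y)}=\sum_y\frac{r(y|z)}{a(x,y)},\qquad x\in\X.
\]
A basic optimal solution has at most $|\X|$ nonzero entries and total mass in $(0,1]$. Normalizing it does not increase $h_{a,r}$.

For each $z$, draw samples from $r(\cdot|z)$ independently of $(X,Z)$, and set $q(y|z)=1/(\sigma k_y)$. This is a random kernel. Given $(X,Z)=(x,z)$, we have $m_{a,q}=\sigma\Theta$ with $t=a(x,\cdot)$. By Lemma~\ref{lem:harmonic}, the $\rho$-mean of $m_{a,q}$ over $(X,Z,q)$ is at most $\kappa_\rho(1+\log d)\|h_{a,r}\|_\rho$. Some realization of $q$ does at least as well. Equations~\eqref{eq:exact} and~\eqref{eq:dual} now give the upper bound.

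For general $n$, apply the case $n=1$ to the triple $(X^n,Y^n,Z^n)$ and use Proposition~\ref{prop:ui}(b).

To prove~\eqref{eq:instance}, let $t(y^n)=T_{A_{y^n}}(u)$, and let $h(z^n)$ be the harmonic mean of $t$ under $\prod_ir^*(\cdot|z_i)$. Lemma~\ref{lem:harmonic} gives $\|T\|_\rho\leq\kappa_\rho(1+n\log|\Y|)\|h(Z^n)\|_\rho$. Parts (a) and (b) of Proposition~\ref{prop:ui} give $\|h(Z^n)\|_\rho\leq e^{n\UI_\rho}\|t(Y^n)\|_\rho$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\emph{The case $R>\UI$.} Put $\theta=(R-\UI)/3$, and let $Q$ attain $\UI$. Fix a task, a conditional law $P_{U|X^n}$ and algorithms $\{A_{y^n}\}$. The two success probabilities depend on the source only through $P_{XY}$ and $P_{XZ}$. We may therefore assume that the triples $(X_i,Y_i,Z_i)$ are i.i.d.\ according to $Q$, with $U-X^n-(Y^n,Z^n)$. Define
\[
r(y^n|z^n)=\prod_iQ_{Y|Z}(y_i|z_i),\qquad
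\imath=\sum_i\log\frac{Q_{Y|XZ}(Y_i|X_i,Z_i)}{Q_{Y|Z}(Y_i|Z_i)},\qquad
h=\Big(\sum_{y^n}\frac{r(y^n|Z^n)}{T_{A_{y^n}}(U)}\Big)^{-1}.
\]
Write $T'=T_{A_{Y^n}}(U)$. By the Markov condition,
\[
\E\big[e^{-\imath}/T'\,\big|\,U,X^n,Z^n\big]\leq1/h.
\]
Hence $\E[he^{-\imath}/T']\leq1$, and Markov's inequality gives $h\leq e^{\imath+n\theta}T'$ except with probability at most $e^{-n\theta}$. The variable $\imath$ is a sum of bounded i.i.d.\ terms with mean $\UI$. So $\imath\leq n(\UI+\theta)$ except with exponentially small probability.

Let $T$ be the running time of the harmonic schedule with distribution $r(\cdot|Z^n)$. By Lemma~\ref{lem:harmonic}, $T\leq(1+n\log|\Y|)(1+n)h$ except with probability at most $e^{-n}$. Outside these three exceptional events, and for large $n$,
\[
T\leq(1+n\log|\Y|)(1+n)\,e^{n(\UI+2\theta)}\,T'\leq e^{nR}\,T'.
\]
None of the probability bounds depends on the task, on $U$ or on the algorithms. Thus $\Pr(T\leq e^{nR}t)\geq\Pr(T'\leq t)-e^{-\Omega(n)}$ uniformly. Fixing the best value of the schedule's randomness gives deterministic algorithms with the same guarantee. Hence $\delta_n(R)\leq e^{-\Omega(n)}$. Also $\delta_n(R)\geq0$, since both success probabilities equal one for large $t$.

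\emph{The case $R<\UI$.} Put $\theta=(\UI-R)/2$. By compactness and continuity, there is $\eta>0$ with the following property: if $Q_{XY}$ and $Q_{XZ}$ are within $\ell_1$-distance $\eta$ of $P_{XY}$ and $P_{XZ}$ respectively, then $I_Q(X;Y|Z)\geq R+\theta$. Call a pair of sequences typical if its joint type is within $\eta$ of the corresponding marginal of $P$.

Let $U=X^n$, and let the questions be the sequences $y^n\in\Y^n$. The answer is ``Yes'' if $(x^n,y^n)$ is typical, and ``No'' otherwise. To make the task valid, change all answers to ``Yes'' on the set $\mathcal B$ of those $x^n$ that have no typical partner.

The pairs $(X^n,Y^n)$ and $(X^n,Z^n)$ are typical except with exponentially small probability. Therefore $p_{Y^n}(1)\geq1-e^{-\Omega(n)}$ and $\Pr(X^n\in\mathcal B)\leq e^{-\Omega(n)}$.

An algorithm hears only ``No'' before it stops. For each $z^n$, its first $\lfloor e^{nR}\rfloor$ questions thus form a fixed list. Fix $z^n$ of positive probability, an entry $y^n$ of its list, and a joint type $Q$. At most $e^{nH_Q(X|Y,Z)}$ sequences $x^n$ give $(x^n,y^n,z^n)$ the type $Q$. Each has conditional probability at most $e^{-nH_Q(X|Z)}$ given $z^n$. The conditional probability of this type is therefore at most $e^{-nI_Q(X;Y|Z)}$. Summing over the list and over the types for which both pairs are typical gives
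\[
p_{Z^n}(e^{nR})\leq e^{-\Omega(n)}+e^{nR}\,(n+1)^{|\X||\Y||\Z|}\,e^{-n(R+\theta)}\leq e^{-\Omega(n)}.
\]
Hence $\delta_n(R)\geq1-e^{-\Omega(n)}$.\hfill$\square$

\section{Proof of Corollary~\ref{cor:sep}}\label{app:sep}
For any feasible $Q$ we have $I_Q(X;Y|Z)=\epsilon\,I_Q(X;Y|Z=\mathrm e)$. Given an erasure, $X$ is uniform and $Y\neq X$ with probability at most $p/\epsilon<1/2$. Fano's inequality gives $\UI\geq\epsilon(\log2-h_2(p/\epsilon))$. Equality holds if $Y=X$ when there is no erasure, and $Y$ is $X$ flipped with probability $p/\epsilon$ when there is one. This value is positive, so $Y$ is not a degraded version of $Z$. Proposition~\ref{prop:ui}(c) and Theorem~\ref{thm:rate} give linear growth for every $\rho\geq0$.

For the guesswork bound we use two published facts. First, the erasure channel $V$ is less noisy than the binary symmetric channel $W$ when $1-\epsilon\geq(1-2p)^2$, and the less noisy order is preserved under products~\cite{PW}. Second, if $V^n$ is less noisy than $W^n$, then
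\[
\chi^2(\mu V^n\|\nu V^n)\geq\chi^2(\mu W^n\|\nu W^n)
\]
for all input distributions $\mu,\nu$~\cite[Thm.~1]{MP}.

Assume that every value of $U$ has positive probability. Guessing in decreasing order of posterior probability gives
\[
\gamma(U|Y^n)=1+\sum_{\{u,v\}}\sum_{y^n}\min\{P(u,y^n),P(v,y^n)\},
\]
where the outer sum is over unordered pairs of distinct values. The same formula holds for $Z^n$. Fix a pair, and let $\mu=P_{X^n|U=u}$ and $\nu=P_{X^n|U\in\{u,v\}}$. With the convention $0/0=0$,
\[
\sum_{y^n}\frac{P(u,y^n)P(v,y^n)}{P(u,y^n)+P(v,y^n)}
=P_U(u)-\frac{P_U(u)^2}{P_U(u)+P_U(v)}\big(1+\chi^2(\mu W^n\|\nu W^n)\big).
\]
So this sum does not increase when $Y^n$ is replaced by $Z^n$. Since $\frac{st}{s+t}\leq\min\{s,t\}\leq\frac{2st}{s+t}$ for $s,t\geq0$, summing over pairs gives $\gamma(U|Z^n)\leq2\gamma(U|Y^n)$.\hfill$\square$

\end{document}
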